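# A Ranking of Discrete, Gaussian, and Simplicial Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model for DNA, proteins or text can corrupt its tokens by masking, by substitution, by Gaussian noise, or by motion on the simplex. With a perfect reverse model these choices all have the same ELBO, so any ranking must come from the difficulty of denoising. We compute this ranking for a standard model of interacting tokens, the mixed $p$-spin glass on $B$ letters. For any tokenwise forward process satisfying two regularity conditions, we give an exact formula for the best ELBO attainable on long sequences. The formula covers all models that make $o(D/\log D)$ gradient queries per step on sequences of length $D$, with no limit on other computation or on the number of steps. We then optimize over the forward process. On two letters, uniform substitution is the best of all forward processes and masking is the worst, at every interaction order and strength. On large alphabets the order reverses, and masking has the optimal threshold. In both settings there are distributions on which one process extracts all the available information while Gaussian and simplicial diffusion extract a vanishing fraction of it. A process that first substitutes and then masks attains the optimal threshold both for high-order interactions and for large alphabets.

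## 1 Introduction

Building a diffusion model of discrete sequences begins with choosing how to destroy them. The usual options are:

1. **Discrete:** replace tokens by random tokens or by a mask (Austin et al., 2021).
2. **Gaussian:** add noise to token embeddings (Dieleman et al., 2022).
3. **Simplicial:** move each token around the probability simplex (Avdeyev et al., 2023).

Chandra et al. (2025) derived substitution, Gaussian and simplicial diffusion from one Wright–Fisher model and showed how to make their ELBOs comparable. They left open which one should be chosen. They also found an error in a proof by Sahoo et al. (2025) that uniform discrete diffusion always has a better ELBO than Gaussian diffusion.

We answer the question for conditional generation from mean-field energy models, under a budget on how often each denoising step may evaluate the energy and its gradient. Our contributions are:

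- We find the **best attainable ELBO of every forward process** as a one-dimensional integral (Thm. 4.1). A constant number of queries approaches it. Nearly linearly many queries per step cannot improve on it.
- We prove that on two letters **uniform substitution is optimal and masking is worst** among all forward processes (Thm. 5.1).
- We locate the interaction strength at which each process stops being lossless (Thms. 6.1 and 6.2, Table 1). These thresholds differ by unbounded factors. At an equal budget, the comparison proposed by Sahoo et al. holds on two letters and fails on large alphabets.
- We give one **hybrid process** with the optimal threshold in both regimes.

| Forward process | Order $p\to\infty$, $B$ fixed | Alphabet $B\to\infty$, $p$ fixed |
|---|---|---|
| Masked | $\Theta(1)$ | $\sim 2\log B$ |
| Uniform | $\sim\frac{B-1}{B}\log p$ | $\Theta(1)$ |
| Gaussian | $\Theta(1)$ | $\Theta(\sqrt{\log B})$ |
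| Simplicial | $\Theta(1)$ | $O(\sqrt{\log B})$ |
| Hybrid | $\sim\frac{B-1}{B}\log p$ | $\sim2\log B$ |
| Best over all processes | $\sim\frac{B-1}{B}\log p$ | $\sim2\log B$ |

**Table 1.** The interaction strength $\lambda$ up to which each forward process has zero ELBO gap.

## 2 Related work

**Comparing forward processes.** Chandra et al. (2025) put the losses on a common scale. They also introduced the sufficient statistic parameterization, which we use throughout. Chen and Wang (2026) separate masked, uniform and Gaussian diffusion by the number of calls to a given approximate denoiser. We allow any number of calls and ask how accurate a denoiser can be.

**Diffusion on spin glasses.** Montanari et al. (2007) and Ghio et al. (2024) proposed that sequential and diffusion samplers fail when denoising meets a first-order phase transition. That idea underlies our formula. Ghio et al. and Bhatt et al. (2026) computed thresholds for masking and Gaussian noise in specific models, and found Gaussian noise better on several binary ones. El Alaoui et al. (2023) analyzed Gaussian diffusion rigorously for Ising $p$-spin models. They noted the Gaussian entry in the first column of Table 1 for $B=2$, and suggested trying other noising schemes. Huang et al. (2026) analyze masking with belief propagation for many-colour Potts models on sparse graphs. These works study particular processes. To our knowledge, neither the optimal ELBO nor an optimum over all forward processes was known.

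**Techniques.** Our denoiser is a form of incremental message passing (El Alaoui et al., 2021), analyzed by Gaussian conditioning (Bolthausen, 2014). Celentano et al. (2020) showed that message passing is optimal for estimation among first-order methods, and Simchowitz et al. (2018) proved query lower bounds in spiked models. We need a bound on mutual information, which we prove directly. Our integral resembles the Maxwell construction in coding theory (Méasson et al., 2008). Thm. 5.1 is in the spirit of extremal results on information combining (Sutskover et al., 2005).

## 3 Background and Motivation

### 3.1 Diffusion models for discrete data

We identify the $B$ tokens with unit vectors $b\in\mathbb R^{B-1}$ whose pairwise inner products are $-1/(B-1)$. A sequence $x_0=x_0^1\cdots x_0^D$ is then a vector in $\mathbb R^{(B-1)D}$.

**Forward processes.** A forward process is a Markov process $(X_t)_{t\in[0,1]}$ on a standard Borel space, started at a token $X$. It is applied independently at each position. For uniform $X$ we assume:

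- **(F1)** The error $\mathbb E\|X-\mathbb E[X\mid X_t]\|^2$ increases continuously and strictly from $0$ to $1$. We change time so that it equals $t$.
- **(F2)** Information is revealed at a locally bounded rate. Precisely, each compact interval in $(0,1)$ has a real increasing function $\rho$ such that, for $u<t$ in the interval,
$$\mathrm{Hel}^2\big(P(X_u\mid X_t=y,X=b),\,P(X_u\mid X_t=y,X=b')\big)\le\rho(t)-\rho(u).$$
Here $b,b'$ are any tokens that are possible given $y$, and $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

The following processes satisfy both conditions (Lem. A.6).

- *Masked:* the token jumps to a mask.
- *Uniform:* the token is repeatedly resampled uniformly.
- *Population:* $\zeta$ copies of the token follow the uniform process independently, as in Chandra et al. (2025).
- *Gaussian:* an Ornstein–Uhlenbeck process is started at the token's vector.
- *Simplicial:* Wright–Fisher diffusion is run with mutation rate $\psi=B$ and uniform stationary law.
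- *Hybrid:* the uniform process runs until the error is $1/B$. The resulting token is then subjected to masking.

**The loss.** A model has a grid $1=t_0>\dots>t_n=0$ and reverse kernels $Q$, which may depend on a conditioning input $G$. Since $x_1$ is independent of $x_0$, it can be sampled exactly. The negative ELBO per token is
$$\mathcal L=\frac1D\sum_{k<n}\mathbb E\,\mathrm{KL}\Big(P(x_{t_{k+1}}\mid x_{t_k},x_0)\,\Big\|\,Q(x_{t_{k+1}}\mid x_{t_0},\dots,x_{t_k},G)\Big).$$

### 3.2 Challenges ranking forward processes

The quantity $D\mathcal L$ equals the entropy $\mathrm{Ent}(x_0\mid G)$ plus the KL divergence between the true and modelled trajectories. Unrestricted models reach the entropy under every forward process. A ranking therefore needs a data distribution and a budget.

**The data.** Let $\xi(s)=\sum_{p\ge2}\beta_p^2s^p$ be a nonzero polynomial and put $c_p=\beta_pD^{-(p-1)/2}$. Draw $x_0$ uniformly and let
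$$G^{(p)}=c_p\,x_0^{\otimes p}+W^{(p)},\qquad H(m)=\sum_pc_p\langle G^{(p)},m^{\otimes p}\rangle,$$
where the tensors $W^{(p)}$ have independent standard Gaussian entries. By Bayes' rule, $P(x_0\mid G)\propto e^{H(x_0)}$.

This is the planted mixed $p$-spin model. For $p=2$ it is a Potts model. In genetic language, $H$ is a fitness landscape with random epistasis of order $p$, and the task is to generate sequences given the landscape.

**The budget.** A *query* at a point $m\in\mathbb R^{(B-1)D}$ returns $H(m)$ and $\nabla H(m)$. A *$K$-query model* computes each kernel from the trajectory so far and at most $K$ adaptive queries. The budget is renewed at every step. Other computation is unlimited, and kernels need not factorize over positions.

## 4 The best ELBO of a forward process

### 4.1 Exact formula

Everything reduces to denoising one token with a Gaussian hint $Z_\gamma=\gamma X+\sqrt\gamma N$, where $N$ is standard Gaussian. Let $\phi(y)_b=P(X=b\mid X_t=y)$ be the sufficient statistic. The posterior and its mean are
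$$\mu(b\mid y,z)\propto\phi(y)_b\,e^{\langle z,b\rangle},\qquad M(y,z)=\sum_b\mu(b\mid y,z)\,b.$$
On sequences, $M$ acts position by position. Define
$$v_t(\gamma)=\mathbb E\|X-M(X_t,Z_\gamma)\|^2,\qquad T_t(s)=1-v_t(\xi'(s)).$$

An estimate with overlap $s$ with $x_0$ yields, through one gradient query, a hint of strength $\xi'(s)$. The hint gives a new estimate with overlap $T_t(s)$. The noisiest time from which this iteration can climb to $s$ is
$$\theta(s)=\max\{t\in[0,1]:T_t(r)\ge r\text{ for all }r\in[0,s]\}.$$
We define the **gap** of the forward process by
$$\boxed{\ \Delta=\frac12\int_0^1\big(T_{\theta(s)}(s)-s\big)\,\xi''(s)\,ds.\ }$$
It satisfies $0\le\Delta\le\xi(1)/2$.

**Theorem 4.1.** (Proof in App. A.1 and A.2.) *Fix $B$, $\xi$ and a forward process, and let*
$$\mathcal L^\star=\log B-\xi(1)/2+\Delta.$$

- *For every $\varepsilon>0$ there are $n$ and $J$, independent of $D$, such that the $n$-step, $J$-query model given by Alg. 1 has $\limsup_{D\to\infty}\mathcal L\le\mathcal L^\star+\varepsilon$.*
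- *Every sequence of $K$-query models with $K=o(D/\log D)$, on any grids, has $\liminf_{D\to\infty}\mathcal L\ge\mathcal L^\star$.*

> **Algorithm 1: a reverse step from time $t$ to time $u<t$**
>
> Set $s_0=0$, $s_j=T_t(s_{j-1})$ and $\gamma_j=\xi'(s_j)$. Set $m_0=z_0=0$ and $\Pi_0=0$.
>
> **Compute hints.** For $j=1,\dots,J$:
> 1. Let $e_j$ be the unit vector along $(I-\Pi_{j-1})M(x_t,z_{j-1})$. If that vector vanishes, take any unit vector in $\ker\Pi_{j-1}$. Set $\Pi_j=\Pi_{j-1}+e_je_j^T$.
> 2. Set $m_j=m_{j-1}+\sqrt{D(s_j-s_{j-1})}\,e_j$.
> 3. Set $z_j=z_{j-1}+(I-\Pi_j)\big(\nabla H(m_j)-\nabla H(m_{j-1})\big)+(\gamma_j-\gamma_{j-1})m_j$.
>
> **Denoise.** Independently for each $d$, draw $\tilde x^d\sim\mu(\cdot\mid x_t^d,z_J^d)$ and then $x_u^d\sim P(X_u\mid X_t=x_t^d,X=\tilde x^d)$.

*Proof idea:* The iteration climbs to the smallest fixed point of $T_t$. Any other query strategy can be simulated from a slightly stronger hint and $o(D)$ bits of advice. Condition (F2) limits the value of this advice in a short step, so adding steps does not help. Summing the losses of all steps gives $\mathcal L^\star$. The gap accumulates at times when the smallest fixed point jumps. $\square$

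### 4.2 Application: understanding differences in likelihood

**Proposition 4.2.** *We always have $\mathrm{Ent}(x_0\mid G)/D\ge\log B-\xi(1)/2$. Equality holds in the limit if $\xi(1)<1/2$, or if some forward process has $\Delta=0$.*

*Proof.* We have $I(x_0;G)=D\xi(1)/2-\mathrm{KL}(P_G\|P_W)$, which gives the inequality. For independent uniform $x,x'$, Jensen's inequality gives
$$\mathrm{KL}(P_G\|P_W)\le\log\mathbb Ee^{D\xi(\langle x,x'\rangle/D)}\le\log\mathbb Ee^{\xi(1)\langle x,x'\rangle^2/D}.$$
If $\xi(1)<1/2$, Hoeffding's lemma bounds this by $-\frac12\log(1-2\xi(1))$. If some process has $\Delta=0$, use Thm. 4.1 and $D\mathcal L\ge\mathrm{Ent}(x_0\mid G)$. $\square$

In these cases the landscape carries $\xi(1)/2$ nats of information per token. The gap is the part that the forward process wastes. A gap of $\xi(1)/2$ means doing no better than a model that ignores $G$.

Alg. 1 reads $x_t$ only through $\phi$ when computing its prediction. One denoising procedure, with process-dependent scalars $s_j$, is thus optimal for every process. This supports the shared parameterization of Chandra et al. (2025). The ELBO it attains still depends on the process.

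## 5 Ranking forward processes on two letters

### 5.1 Ranking result

**Theorem 5.1.** (Proof in App. A.3.) *Let $B=2$. For every $\xi$, the gap $\Delta$ of every forward process satisfies*
$$\Delta_{\mathrm{uniform}}\le\Delta\le\Delta_{\mathrm{masked}}.$$

*Proof idea:* Let $V_t=1-\|\mathbb E[X\mid X_t]\|^2$ be the uncertainty left in a token, so that $\mathbb EV_t=t$. Uniform noise makes $V_t$ constant, while masking puts it in $\{0,1\}$. We show that the error after a strong hint is a concave function of the error after a weak hint. Jensen's inequality then orders the integrands defining $\Delta$ at every $s$. $\square$

### 5.2 Application: discrete versus Gaussian diffusion

On binary data from this family, Thms. 4.1 and 5.1 show that uniform discrete diffusion is never worse than Gaussian or simplicial diffusion. This is an equal-budget form of the comparison proposed by Sahoo et al. (2025). They also show that Gaussian diffusion is never worse than masking. Ghio et al. (2024) observed this ordering of thresholds numerically for the Ising 3-spin model.

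## 6 Ranking forward processes on general alphabets

We now take $\xi(s)=\lambda s^p/p$, so that $p$ is the order of the interactions and $\lambda$ is their strength. Every process has $\Delta=0$ for $\lambda<1$ (Lem. A.5). Put $\kappa=B/(B-1)$.

### 6.1 High-order interactions

Say that a process has **exponent** $\nu\in[0,1]$ if there is a constant $C$ such that
$$\mathbb EV_t^{1+\eta}\le Ct^{1+\nu\eta}\qquad\text{for all }t\text{ and all }|\eta|\le1/4.$$

**Theorem 6.1.** (Proof in App. A.4.) *Fix $B$ and $\varepsilon\in(0,1/4]$.*

1. *If a process has exponent $\nu>0$ and $p$ is large, then $\Delta=0$ for $\kappa\lambda\le(1-\varepsilon)\nu\log p$, and $\Delta>0$ for $\kappa\lambda\ge(1+\varepsilon)\nu\log p$.*
2. *For $p\ge p_0(B,\varepsilon)$, every process has $\Delta>0$ for $\kappa\lambda\ge(1+\varepsilon)\log p$.*
3. *If a process has exponent $0$, there is $\lambda_0$ independent of $p$ such that $\Delta\ge(1-\varepsilon)\xi(1)/2$ for $\lambda\ge\lambda_0$.*
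4. *The uniform and hybrid processes have exponent $1$. The masked, Gaussian and simplicial processes have exponent $0$. For $B=2$, the population process has exponent $2/(\zeta+1)$ for odd $\zeta$ and $0$ for even $\zeta$.*

### 6.2 Large alphabets

**Theorem 6.2.** (Proof in App. A.5.) *Fix $p\ge2$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for large $B$ and $\lambda\le(2-\varepsilon)\log B$:*

1. *The masked and hybrid processes have $\Delta=0$.*
2. *The Gaussian process has $\Delta=0$ if $\lambda\le c\sqrt{\log B}$.*
3. *The Gaussian and simplicial processes have $\Delta\ge(1-\varepsilon)\xi(1)/2$ if $\lambda\ge C\sqrt{\log B}$.*
4. *The uniform process has $\Delta>0$ if $\lambda\ge C$.*

*For large $B$ and $\lambda\ge(2+\varepsilon)\log B$, every process has $\Delta>0$.*

### 6.3 Application: choosing a forward process

A process has a gap when slightly better hints resolve many tokens at once. A masked binary token is easy to resolve, but a rare substitution looks correct and takes strong evidence to overturn. On a large alphabet, a masked token needs about $\log B$ nats of evidence, while a visible token of doubtful correctness needs far less.

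For high-order interactions with $1\ll\lambda\ll\log p$, uniform diffusion is lossless, while masked, Gaussian and simplicial diffusion lose almost everything. For large alphabets with $C\le\lambda\le c\sqrt{\log B}$, Gaussian diffusion is strictly better than uniform diffusion. Substitution is needed only at low noise and masking only at high noise, so the hybrid process has the best threshold in both limits. Related combinations of masking and substitution have been studied empirically (von Rütte et al., 2025).

## 7 Conclusion

For mean-field interacting sequences, we have determined the best ELBO of each forward process at a sublinear query budget. We found the best process on two letters, and the best threshold for high orders and for large alphabets.

The lower bound concerns the ELBO and does not bound the likelihood of the final sample. It is unconditional in the query model, but it does not cover all polynomial-time denoisers that read $G$ directly. We also leave open the exact optimal process for fixed $B\ge3$, a matching lower bound on the simplicial threshold for large $B$, and forward processes that couple positions.

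## A Theoretical results

We write $x=x_0$ and $h_t(\gamma)=\mathrm{Ent}(X\mid X_t,Z_\gamma)$. We use two standard identities for Gaussian channels (Guo et al., 2005; Payaró and Palomar, 2009):
$$\partial_\gamma h_t=-\tfrac12v_t,\qquad-\partial_\gamma v_t=\mathbb E\|\mathrm{Cov}(X\mid X_t,Z_\gamma)\|_F^2.\tag{1}$$
The covariance has trace at most $1$, so
$$0\le-\partial_\gamma v_t\le v_t,\qquad v_t(\gamma)\ge te^{-\gamma}.\tag{2}$$

For the simplicial process we use its known marginals (Tavaré, 1984; see Chandra et al., 2025). Let $A$ be the state at time $\tau$ of a death process started from infinity that leaves state $j$ at rate $j(j+B-1)/2$. After Wright–Fisher time $\tau$, and given $A$, the noisy token $Y$ is Dirichlet with parameter $1+A$ at $X$ and $1$ elsewhere. Relative to the uniform law, the likelihood of token $b$ is therefore $L(Y_b)$, where
$$L(y)=\mathbb E\Big[\tbinom{B+A-1}{A}y^A\Big].\tag{3}$$

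Supporting lemmas are in App. A.6.

### A.1 Proof that the formula is attained

**Part 1. The hints are Gaussian.** Fix $t\in(0,1)$ and $J$, so that the $s_j$ are strictly increasing. (At $t=1$ all hints are zero and (4) below is trivial.) Put $\Gamma_j=\gamma_j-\gamma_{j-1}$ and $\alpha_j=\xi'(\langle m_j,x\rangle/D)$.

Write $m_j=\sum_{l\le j}\bar a_le_l$. The projected gradient difference in step 3 is the sum of the type (B) vectors of Lem. A.2, with coefficients $c_p\bar a_I$. The squares of these coefficients sum to $\xi'(s_j)-\xi'(s_{j-1})=\Gamma_j$. The difference therefore equals
$$(I-\Pi_j)\big((\alpha_j-\alpha_{j-1})x+\sqrt{\Gamma_j}N_j\big).$$
After filling in $\Pi_jN_j$ with fresh noise, the $N_j$ are independent standard Gaussian vectors. They are independent of $x$ and of the whole forward trajectory.

Let $\bar z_j=\gamma_jx+\sum_{l\le j}\sqrt{\Gamma_l}N_l$ and $r_j=z_j-\bar z_j$. Then
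$$r_j-r_{j-1}=(\alpha_j-\alpha_{j-1}-\Gamma_j)(I-\Pi_j)x+\Gamma_j(m_j-\Pi_jx)-\sqrt{\Gamma_j}\,\Pi_jN_j.$$

Put $F_0=0$ and $F_j=M(x_t,\bar z_{j-1})$. By sufficiency, $F_j=\mathbb E[x\mid x_t,\bar z_1,\dots,\bar z_{j-1}]$. This is a martingale with i.i.d. positions, so the law of large numbers gives
$$\langle F_j,F_l\rangle/D\to s_{\min(j,l)},\qquad\langle F_j,x\rangle/D\to s_j.$$

Write $\approx$ for equality up to norm $o_P(\sqrt D)$. Suppose $m_l\approx F_l$ and $r_l\approx0$ for all $l<j$. Since $M$ is $1$-Lipschitz in $z$, we have $M(x_t,z_{j-1})\approx F_j$. The limits above give, in turn, $\Pi_{j-1}F_j\approx F_{j-1}$, $m_j\approx F_j$, $\Pi_jx\approx m_j$ and $\alpha_j\to\gamma_j$. As $\mathbb E\|\Pi_jN_j\|^2=j$, we get $r_j\approx0$, which completes the induction.

The recursion also shows that $\|r_J\|/\sqrt D$ is bounded in $L^2$. Hence
$$\mathbb E\|z_J-\bar z_J\|=o(\sqrt D).\tag{4}$$

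**Part 2. The loss.** By Bayes' rule and the Markov property, the kernel of Alg. 1 satisfies
$$\frac{dP(x_u^d\mid x_t^d,x^d)}{dQ(x_u^d\mid x_t,G)}=\frac{\mu(x^d\mid x_u^d,z_J^d)}{\mu(x^d\mid x_t^d,z_J^d)}.$$
The function $\log\mu$ is $2$-Lipschitz in $z$. By (4), replacing $z_J$ with $\bar z_J$ changes the expected loss by $o(D)$. The step therefore contributes $h_t(\gamma_J)-h_u(\gamma_J)+o(1)$ to $\mathcal L$.

As $J\to\infty$, $s_J$ increases to the smallest fixed point of $T_t$. Take $t_k=1-k/n$ and apply Lem. A.4 with $i=0$, choosing first $n$ and then $J$ large. $\square$

### A.2 Proof of the lower bound

**Part 1. A coarse grid.** Fix $n$, and let $t_k$ and $\sigma_k$ be as in Lem. A.4. We may assume that the model's grid contains every $t_k$.

Indeed, to insert a time into a step, extend the model's kernel by the bridge of the forward process between the two endpoints. Then factor the joint law into two steps. The bridge does not depend on $x$, so the loss is unchanged. Both new kernels can be computed by repeating the original $K$ queries.

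**Part 2. One step.** Fix $1\le k\le n-2$, and put $\bar s=\sigma_{k+2}$ and $\gamma=\xi'(\bar s)$. Consider a step from $t$ to $u$ inside $[t_{k+1},t_k]$. By Lem. A.1,
$$T_t(\bar s)\le T_{t_{k+1}}(\bar s)<T_{t_{k+2}}(\bar s)=\bar s.$$

Let $R$ record the earlier trajectory and this step's queries and answers. Given $x_t$, the earlier trajectory is independent of $(x,G)$, so it acts as internal randomness. Lem. A.3 provides a hint $Z$ of strength $\gamma$ with
$$I(x;R\mid x_t,Z)=o(D),$$
uniformly over the steps. In this coupling, draw $x_u$ independently of $(R,Z)$ given $(x,x_t)$. This preserves the true law of $(x,x_t,x_u,R)$.

The kernel is a function of $(x_t,R)$. Its expected KL divergence is therefore at least
$$I(x;x_u\mid x_t,R)\ge I(x;x_u\mid x_t,R,Z)=I(x;x_u\mid x_t,Z)-I(R;x_u\mid x_t,Z).$$
Both relations use the conditional independence just stated. The first term on the right equals $D(h_t(\gamma)-h_u(\gamma))$.

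For the second term we use a theorem of Ordentlich and Polyanskiy (2022). If the output laws of a channel have pairwise $\mathrm{Hel}^2$ at most $\eta$, then $I(U;\text{output})\le\eta\,I(U;\text{input})$ for every Markov chain $U\to\text{input}\to\text{output}$.

Condition on $(x_t,Z)$, which leaves the pairs $(x^d,x_u^d)$ independent. By (F2), with $\eta=\rho(t)-\rho(u)$,
$$I(R;x_u)=\sum_dI(R,x_u^{<d};x_u^d)\le\sum_dI(R,x^{<d};x_u^d)\le\eta\sum_dI(R,x^{<d};x^d)=\eta\,I(R;x).$$
The step thus contributes at least $h_t(\gamma)-h_u(\gamma)-(\rho(t)-\rho(u))\,o(1)$ to $\mathcal L$.

**Part 3. Summing.** These bounds telescope within each block, however many steps it contains. The first and last blocks have nonnegative loss, so
$$\liminf_D\mathcal L\ge\sum_{k=1}^{n-2}\big[h_{t_k}(\xi'(\sigma_{k+2}))-h_{t_{k+1}}(\xi'(\sigma_{k+2}))\big].$$
The omitted terms $k=0$ and $k=n-1$ tend to zero as $n\to\infty$, by uniform continuity of $h$. Lem. A.4 with $i=2$ finishes the proof. $\square$

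### A.3 Proof of the ranking on two letters

**Part 1. The error after a hint.** Let $X\in\{\pm1\}$ have prior mean $m$ and variance $V=1-m^2$. The law of $|Z_\gamma|$ does not depend on $X$. Given $|Z_\gamma|$, put $m'=\tanh|Z_\gamma|$. The posterior variance is $V(1-m'^2)/(1\pm mm')^2$ with probability $(1\pm mm')/2$. Averaging gives
$$v_t(\gamma)=\mathbb Ef_\gamma(V_t),\qquad f_\gamma(V)=\mathbb E\frac V{1+VU_\gamma},\qquad U_\gamma=\sinh^2Z_\gamma.$$
Each $f_\gamma$ is strictly increasing and vanishes at $0$.

**Part 2. Relative concavity.** We claim that for $\gamma\ge\gamma_0\ge0$,
$$f_\gamma=g\circ f_{\gamma_0}\quad\text{with $g$ increasing and concave, and }g(0)=0.\tag{5}$$
It suffices to show that $f_\gamma'/f_{\gamma_0}'$ is nonincreasing, where $f_\gamma'(V)=\mathbb E(1+VU_\gamma)^{-2}$. This is clear for $\gamma_0=0$.

For $\gamma_0>0$, note that $|Z_\gamma|$ has density proportional to $\cosh(z)e^{-z^2/2\gamma}$. The likelihood ratio $\ell(U)$ of $U_\gamma$ to $U_{\gamma_0}$ is therefore nondecreasing. The quotient $f_\gamma'(V)/f_{\gamma_0}'(V)$ is the mean of $\ell$ under the law of $U_{\gamma_0}$ reweighted by $(1+VU)^{-2}$.

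Raising $V$ to $V'$ multiplies these weights by $((1+VU)/(1+V'U))^2$, which decreases in $U$. By Chebyshev's association inequality, the mean of $\ell$ cannot increase. This proves (5).

**Part 3. Comparing processes.** Fix $s\in(0,1)$ and put $\gamma=\xi'(s)$. Evaluate each process at its own time $\theta(s)$. Write $v^{\mathrm u}$, $v$ and $v^{\mathrm m}$ for the error functions of the uniform, the given and the masked process.

By the definition of $\theta$, each of these functions is at most $1-r$ at $\xi'(r)$, for every $r\le s$. Each also has a *contact point* $r\le s$ where equality holds. If $\theta(s)<1$ this follows from maximality and continuity. If $\theta(s)=1$, take $r=0$.

Let $r$ be a contact point of the uniform process and put $\gamma_0=\xi'(r)$. Then $v(\gamma_0)\le v^{\mathrm u}(\gamma_0)$. The uniform process has constant $V_t$, so (5) and Jensen's inequality give
$$v(\gamma)\le g(v(\gamma_0))\le g(v^{\mathrm u}(\gamma_0))=v^{\mathrm u}(\gamma).$$

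Now let $r$ be a contact point of the given process and put $\gamma_0=\xi'(r)$. Then $v(\gamma_0)\ge v^{\mathrm m}(\gamma_0)$. Concavity gives $g(w)\ge aw$ on $[0,f_{\gamma_0}(1)]$, where $a=f_\gamma(1)/f_{\gamma_0}(1)$. The masked process has $V_t\in\{0,1\}$, so
$$v(\gamma)\ge a\,v(\gamma_0)\ge a\,v^{\mathrm m}(\gamma_0)=v^{\mathrm m}(\gamma).$$

Since $T_{\theta(s)}(s)=1-v(\gamma)$, integrating against $\xi''$ proves the theorem. $\square$

### A.4 Proof of the high-order thresholds

Constants may depend on $B$, $\varepsilon$ and the constant in the definition of the exponent. They do not depend on $p$, $\lambda$ or $t$.

**Part 1. Two estimates.** Condition on $X_t$. Let $o$ be its most likely token, so that $\delta=1-\phi_o$ satisfies $\delta\le V_t\le4\delta$. The hint densities $f_b$ satisfy
$$\int f_b^af_{b'}^{1-a}=e^{\kappa\gamma a(a-1)}\qquad(b\ne b').$$

Let $V'$ be the trace of the posterior covariance after the hint, and let $0<\eta\le1/4$. We have $V'\le4\sum_{b\ne o}\mu_b$. For $b\ne o$,
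$$\mathbb E[\mu_b^{1+\eta}\mid X_t]\le\int(\phi_bf_b)^{1+\eta}(\phi_of_o)^{-\eta}\le C\delta^{1+\eta}e^{\kappa\gamma\eta(1+\eta)}.$$
As $\|\mathrm{Cov}\|_F^2\le V'^2\le V'^{1+\eta}$, identity (1) gives
$$-\partial_\gamma v_t(\gamma)\le C\,\mathbb E[V_t^{1+\eta}]\,e^{\kappa\gamma\eta(1+\eta)}.\tag{6}$$

Next, $\mathbb E[V'\mid X_t]$ is at most four times the Bayes error. The Bayes error is at most $\sum_{b\ne b'}\int\min(\phi_bf_b,\phi_{b'}f_{b'})$. Each pair contains a token of prior weight at most $\delta$. Using $\min(a,a')\le a^{1-\eta}a'^\eta$, we get
$$v_t(\gamma)\le C\,\mathbb E[V_t^{1-\eta}]\,e^{-\kappa\gamma\eta(1-\eta)}.\tag{7}$$

**Part 2. Zero gap.** Suppose $\nu>0$ and $\kappa\lambda\le(1-\varepsilon)\nu\log p$. Put $t_*=8\log p/p$. For $t\le t_*$, $\gamma\le\lambda$ and large $p$, estimate (6) with $\eta=\varepsilon$ gives
$$-\partial_\gamma v_t\le Ct\,(tp^{1-\varepsilon^2})^{\nu\varepsilon}\le t\,p^{-\nu\varepsilon^3/2}.$$
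Since $\xi''\le\lambda p$, it follows that $T_t'<1$ on $[0,1]$. It also follows that $v_t(\gamma)\ge t/2$.

For $t\ge t_*$, monotonicity gives $v_t\ge t_*/2$. Every fixed point $s$ is then at most $1-t_*/2$. There $T_t'(s)\le\xi''(s)\le\lambda p^{-2}<1$. Lem. A.5(i) gives $\Delta=0$.

**Part 3. Positive gap.** Let $\lambda\ge1$ and $t=\min\{1,2\log(2\lambda)/(p-1)\}$. Put $r=1-t/2$ if $t<1$, and $r=0$ otherwise. Then $\xi'(r)\le1/2$, so (2) gives $T_t(r)\le r$.

For a process with exponent $\nu$, estimate (7) gives
$$v_t(\gamma)\le\frac{C\log(2\lambda)}p\big(p^\nu e^{-\kappa\gamma(1-\eta)}\big)^\eta.\tag{8}$$

Suppose $\nu>0$ and $\kappa\lambda\ge(1+\varepsilon)\nu\log p$. Choose $\eta$ with $(1-\eta)^2(1+\varepsilon)>1$, and put $s=1-\eta/p>r$. Then $\xi'(s)\ge(1-\eta)\lambda$. By (8), for some $a>0$ and all large $p$,
$$v_t(\xi'(s))\le C\log(2\lambda)e^{-a\lambda}/p<1-s.$$
Lem. A.5(ii) gives $\Delta>0$, which completes claim 1.

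Every process satisfies $\mathbb EV_t^{1-\eta}\le t^{1-\eta}$ by Jensen's inequality. So (8) always holds with $\nu=1$ and a constant depending only on $B$. This proves claim 2.

If $\nu=0$, then (8) gives $v_t(\eta'\lambda)\le\eta'/p$ for any fixed $\eta'>0$ and all large $\lambda$. Also $\xi'(r)\le\eta'\lambda$ for large $\lambda$. Lem. A.5(iii) proves claim 3.

**Part 4. The exponents.** The uniform process has $V_t=t$, as does the hybrid process for $t\le1/B$. Both have exponent $1$. Masking has $V_t\in\{0,1\}$ and so has exponent $0$.

For the binary population process, let $\delta$ be the flip probability of one copy. A majority margin of $j\equiv\zeta\pmod2$ has probability $\asymp\delta^{(\zeta-j)/2}$ and gives $V_t\asymp\delta^j$. The smallest margin dominates $\mathbb EV_t^{1+\eta}$. This moment is $\asymp\delta^{\zeta/2}$ for even $\zeta$ and $\asymp\delta^{(\zeta+1)/2+\eta}$ for odd $\zeta$. Setting $\eta=0$ identifies $t$ and gives the stated exponents.

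For the Gaussian and simplicial processes it suffices to show $\mathbb EV_t^{3/4}\le Ct$. Let $f_-$ and $f_+$ be the pointwise minimum and maximum of the densities of $X_t$ under two distinct tokens. The variance $V_t$ is comparable to the ratio of the second largest likelihood to the largest. By symmetry among the tokens,
$$\mathbb EV_t^{3/4}\le C\int f_-^{3/4}f_+^{1/4},\qquad t\ge B^{-1}\int f_-.$$
It remains to compare these two integrals.

In the Gaussian case they reduce to one dimension, with laws $\mathcal N(\pm a,1)$. For $w\ge0$ we have $f_-(w)^{3/4}f_+(w)^{1/4}\le f_-(w/2)$. The ratio of the integrals is at most $2$.

In the simplicial case we may assume $\tau\le1$, since otherwise $t$ is bounded below. The function $L$ in (3) is, up to normalization, the Jacobi heat kernel with parameters $(B-2,0)$ at time $\tau/2$, started from an endpoint. The sharp estimate of Nowak et al. (2021) gives
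$$L(\cos^2(\vartheta/2))\asymp\tau^{1-B}(\tau+\pi-\vartheta)^{-1/2}e^{-\vartheta^2/2\tau},$$
uniformly for $\vartheta\in[0,\pi]$ and $\tau\le1$.

Two coordinates of $Y$ sum to at most $1$, so their angles are $\pi/2+u\pm w$ with $u,w\ge0$. In both integrands the exponential factor is
$$\exp\big(-\pi^2/8\tau-\Theta((u+w)/\tau)\big).$$
The region $u+w\ge1/2$ is exponentially negligible. On the rest, the prefactor is $\asymp\tau^{1-B}$, and the uniform law gives $(u,w)$ a density $\asymp u^{B-3}$. (For $B=2$, $u=0$ and $w$ has density $\asymp1$.) Both integrals are therefore $\asymp e^{-\pi^2/8\tau}$. $\square$

### A.5 Proof of the large-alphabet thresholds

**Part 1. Posterior weights.** With $g=\kappa\gamma$, the hint multiplies the weight of token $b$ by
$$w_b=\exp\big(g\mathbf 1\{b=X\}+\sqrt gN_b-g/2\big),$$
where the $N_b$ are independent standard Gaussians. Let $\mu_X$ be the posterior probability of the true token. Then
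$$1-v_t=\kappa(\mathbb E\mu_X-1/B),\qquad-\partial_\gamma v_t\le4\,\mathbb E[\mu_X(1-\mu_X)].\tag{9}$$
The second bound follows from (1), because
$$\|\mathrm{Cov}\|_F^2=\kappa^2\Big(\sum\mu_b^2-2\sum\mu_b^3+\big(\sum\mu_b^2\big)^2\Big)\le4\sum\mu_b^2(1-\mu_b).$$

We also use a general fact. Suppose an observation has likelihoods $L_b$ relative to some probability law, and $\mathbb E[L_b\mid X]\le1$ for $b\ne X$. Then, with probability at least $1-2/a$,
$$1-aB/L_X\le\mu_X\le aL_X/B.\tag{10}$$
Indeed, $\sum_{b\ne X}L_b\le aB$ with probability at least $1-1/a$, by Markov's inequality. Also, $\sum_bL_b/B$ is the density of the observation, so it is below $1/a$ with probability at most $1/a$.

Apply (10) at $t=1$, where $L_b=w_b$ and $\log L_X=g/2+\sqrt gN_X$. Taking $a$ to be a small power of $B$ gives, for fixed $\varepsilon'>0$,
$$\mathbb E\mu_X\le B^{-\Omega(1)}\ \text{ if }g\le(2-\varepsilon')\log B,\qquad\mathbb E\mu_X\to1\ \text{ if }g\ge(2+\varepsilon')\log B.\tag{11}$$

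**Part 2. Masking and the universal bound.** Under the masked or hybrid process, a token is either masked or has error at most $1/B$. By (2), (9) and (11), $-\partial_\gamma v_t\le B^{-\Omega(1)}$ for all $t$ and all $\gamma\le(2-\varepsilon)\log B$. Hence $T_t'<1$, and Lem. A.5(i) proves claim 1.

If $\lambda\ge(2+\varepsilon)\log B$, then (11) gives $T_1(s)\to1$ for a fixed $s<1$ close to $1$. Also $T_1(0)=0$. The map $T_1$ is the same for all processes, so Lem. A.5(ii) proves the last claim.

**Part 3. Gaussian diffusion at small $\lambda$.** The noisy token and the hint combine into a single hint of some strength $g$. If $g\le\log B$, use (11).

Otherwise, the logit of $\mu_X$ is $\sqrt gN_X$ plus an independent variable. The derivative of the logistic function integrates to $1$, so $\mathbb E[\mu_X(1-\mu_X)]\le(2\pi g)^{-1/2}$.

In both cases $-\partial_\gamma v_t=O(1/\sqrt{\log B})$. Lem. A.5(i) proves claim 2.

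**Part 4. Gaussian and simplicial diffusion at large $\lambda$.** Fix a small $\eta>0$ and put $k=\lceil\log B-\eta\lambda/3\rceil\asymp\log B$. For each process we find a time at which the hypotheses of (10) hold and
$$\log L_X=k+O_P(\sqrt k).\tag{12}$$
For Gaussian diffusion, take the time with $g=2k$.

For simplicial diffusion, $L_b=L(Y_b)$ with $L$ increasing. For $b\ne X$, the coordinate $Y_b$ is stochastically smaller than under the uniform law. Hence $\mathbb E[L_b\mid X]\le1$.

The time at which the death process reaches $j$ is a sum of independent exponentials. Its variance is at most $4/(jB^2)$. For $j\le B$, the means for $j-1$ and $j$ differ by at least $1/(jB)$. Let $\tau$ be the mean time to reach $k$. Chebyshev's inequality gives $A=k+O_P(\sqrt k)$. Since $Y_X\mid A\sim\mathrm{Beta}(1+A,B-1)$, we also have $BY_X=k+O_P(\sqrt k)$.

Let $f$ be the density of $Y_X$, so that
$$L(y)=\frac{f(y)}{(B-1)(1-y)^{B-2}}.$$
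The variable $Y_X$ is concentrated on an interval of length $O(\sqrt k/B)$, so $f(Y_X)\ge B/k$ with probability tending to $1$. The conditional density $f_A$ is at most $B+A$, and $\mathbb E[f(Y_X)/f_A(Y_X)]\le1$. Hence $f(Y_X)=O_P(B)$. These bounds give $\log L(Y_X)=BY_X+O_P(\log k)$, which proves (12).

A hint of strength $\gamma\le\lambda$ replaces $L_b$ by $L_bw_b$ and preserves the hypotheses of (10). By (12),
$$\log(L_Xw_X/B)=\gamma/2-\eta\lambda/3+O_P(\sqrt{\log B}).$$
The main term is $-\eta\lambda/6$ at $\gamma=\eta\lambda/3$, and $+\eta\lambda/6$ at $\gamma=\eta\lambda$. If $\lambda\ge C\sqrt{\log B}$ with $C$ large, (9) and (10) give
$$1-v_t(\eta\lambda/3)\le\eta/3,\qquad v_t(\eta\lambda)\le\eta/p.$$
Lem. A.5(iii) with $r=(\eta/3)^{1/(p-1)}$ proves claim 3.

**Part 5. Uniform diffusion.** Suppose the token is kept with probability $a$ and is otherwise resampled. Then $1-v_t(0)=a^2$. By (9) and Grönwall's inequality,
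$$1-v_t(\gamma)\le(a^2+1/B)e^{4\gamma}.$$
Put $r=(8\lambda)^{-1/(p-1)}$ and choose the time with $a=\sqrt r/2$. For large $B$ we have $1/B\le a^2$. Since $\xi'(r)=1/8$, we get $T_t(r)\le e^{1/2}r/2<r$.

Let $s=a/2$, which exceeds $r$ for large $\lambda$. Then $\xi'(s)=4^{1-p}\sqrt{\lambda/8}$. At this strength, $aw_X\to\infty$ in probability as $\lambda\to\infty$, uniformly in $B$.

The event $X_t=X$ has probability at least $a$. On it, $\phi_X\ge a$, while $\sum_{b\ne X}\phi_bw_b$ has mean at most $1$. So $\mathbb E\mu_X\ge0.9a$ for large $\lambda$, and $T_t(s)\ge0.9a-a^2>s$. Lem. A.5(ii) proves claim 4. $\square$

### A.6 Lemmas

**Lemma A.1.** *The functions $v_t(\gamma)$ and $h_t(\gamma)$ are jointly continuous, and $v_t(\gamma)$ is strictly increasing in $t$.*

*Proof.* By (F1) and the Markov property, the posterior means at times $u$ and $t$ have mean squared distance $|t-u|$. A mean determines $\phi$ affinely. Both $v$ and $h$ are expectations of bounded continuous functions of $(\phi,\gamma)$, which gives continuity.

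For $u<t$,
$$v_t(\gamma)-v_u(\gamma)=\mathbb E\|M(X_u,Z_\gamma)-M(X_t,Z_\gamma)\|^2.$$
For fixed $z$, $M$ is an injective function of $\phi$. The two values of $\phi$ differ with positive probability, so the right side is positive. $\square$

For the next two lemmas, orthonormalize the successive query points to get $e_1,e_2,\dots$. Add an arbitrary new direction whenever a query lies in the span of earlier ones. Let $\Pi_j$ project onto $\mathrm{span}(e_1,\dots,e_j)$. Put $a_j=\langle x,e_j\rangle$, and for a tuple $I$ let $a_I$ be the product of the $a_i$ over its entries.

**Lemma A.2.** *The answer to query $j$ is determined by the following data for steps $1,\dots,j$. The data for step $j$ are, for each $p$:*

- *(A) the contractions of $G^{(p)}$ with $(e_i)_{i\in I}$, for $I\in[j]^p$ containing $j$ at least twice;*
- *(B) the contractions of $G^{(p)}$ with $(e_i)_{i\in I}$, projected by $I-\Pi_j$, for $I\in[j]^{p-1}$ containing $j$ and for each of the $p$ choices of free slot.*

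*Given $x$, the forward trajectory and the earlier data, these are independent. Their laws are $\mathcal N(c_pa_I,1)$ and $\mathcal N(c_pa_I(I-\Pi_j)x,\,I-\Pi_j)$ respectively.*

*Proof.* Extend $e_1,\dots,e_j$ to an orthonormal basis. On their span, $H$ and $\nabla H$ depend only on entries of $G^{(p)}$ with at most one index above $j$. Entries with at most one index above $j-1$ were revealed earlier. The remaining entries are exactly (A) and (B).

These are orthonormal linear measurements. They are orthogonal to all earlier ones and are chosen as a function of the past. By rotation invariance of $W^{(p)}$, their noise is conditionally standard Gaussian. $\square$

**Lemma A.3.** *Fix $\bar s\in(0,1]$ and $\varepsilon>0$, and put $\bar\gamma=\xi'(\bar s)$. Suppose $T_t(\bar s)\le\bar s-\varepsilon$. Let a randomized algorithm see $x_t$ and make $K=o(D/\log D)$ queries, and let $R$ record its randomness, queries and answers. Then $(x,x_t,R)$ can be coupled with a hint $Z=\bar\gamma x+\sqrt{\bar\gamma}N$, where $N$ is independent of $(x,x_t)$, so that*
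$$I(x;R\mid x_t,Z)=o(D).$$
*The bound is uniform over such $t$ and over algorithms.*

*Proof.* **Part 1. Simulation.** Let $Z(\gamma)$ be a Brownian motion with drift $x$, and let $Z=Z(\bar\gamma)$. At query $j$, give a simulator the advice $\tilde a_j$, obtained by rounding $a_j$ toward zero to a multiple of $1/D$. There are $e^{O(K\log D)}$ possible advice sequences.

The simulator generates the data of Lem. A.2 with $\tilde a$ in place of $a$. Type (A) data need only fresh noise. For type (B) data with $\alpha=c_p\tilde a_I\ne0$, it takes the next increment of $Z(\cdot)$ of duration $\alpha^2$, divides it by $\alpha$, and applies $I-\Pi_j$. If $\alpha=0$ it uses fresh noise. The total duration used through query $j$ is at most
$$\sum_pp\,c_p^2\sum_{I\in[j]^{p-1}}a_I^2=\xi'(\|\Pi_jx\|^2/D).\tag{13}$$

Along any sequence of queries, the squared differences between the true and simulated means sum to at most
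$$\sum_pc_p^2\Big(\|a^{\otimes p}-\tilde a^{\otimes p}\|^2+pD\|a^{\otimes(p-1)}-\tilde a^{\otimes(p-1)}\|^2\Big)\le C\|a-\tilde a\|^2\le CK/D^2.$$
Here we used $\|\tilde a\|\le\|a\|\le\sqrt D$. By the chain rule for KL divergence and Pinsker's inequality, the true and simulated records are $o(1)$ apart in total variation, given $(x,x_t)$.

**Part 2. The hint is not used up.** Halt the simulator if it would exceed duration $\bar\gamma$. Let $\omega$ collect the algorithm's randomness, the fresh noise, and the Brownian bridge of $Z(\cdot)$ on $[0,\bar\gamma]$. Then $\omega$ is independent of $x$ given $(x_t,Z)$.

By (13), halting at query $j$ requires $\|\Pi_jx\|^2>\bar sD$. The projection $\Pi_j$ is determined by $(x_t,Z,\omega)$ and the earlier advice. Given $(x_t,Z,\omega)$, it therefore belongs to a fixed list of $e^{O(K\log D)}$ projections of rank at most $K$.

Under the same conditioning, $x$ has independent positions and mean $F=M(x_t,Z)$. For a unit vector $w$, Hoeffding's inequality gives $P(\langle w,x-F\rangle>y)\le e^{-y^2/2}$. Take a $1/2$-net in each subspace and a union bound over the list. For fixed $\delta>0$,
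$$P\Big(\max_\Pi\|\Pi(x-F)\|>\delta\sqrt D\Big)\le e^{O(K\log D)}\,5^Ke^{-\delta^2D/8}=o(1).$$

Also $\|F\|^2/D=T_t(\bar s)+o_P(1)$, uniformly in $t$. Choose $\delta$ with $\sqrt{\bar s-\varepsilon}+\delta<\sqrt{\bar s}$. Then the halting probability is $o(1)$.

**Part 3. Information.** The record $R'$ of the halting simulator is a function of $(x_t,Z,\omega)$ and the advice. Hence $I(x;R'\mid x_t,Z)=O(K\log D)$.

By Parts 1 and 2, we can couple $R$ with $R'$, given $(x,x_t)$, so that $P(R\ne R')=o(1)$. Conditioning on whether they agree gives
$$I(x;R\mid x_t,Z)\le O(K\log D)+\log2+P(R\ne R')\,D\log B=o(D).\qquad\square$$

**Lemma A.4.** *Let $t_k=1-k/n$. Let $\sigma_k$ be the smallest fixed point of $T_{t_k}$, and put $\sigma_k=1$ for $k>n$. For $i\in\{0,2\}$, as $n\to\infty$,*
$$\sum_{k=0}^{n-1}\big[h_{t_k}(\xi'(\sigma_{k+i}))-h_{t_{k+1}}(\xi'(\sigma_{k+i}))\big]\to\mathcal L^\star.$$

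*Proof.* We have $0=\sigma_0<\dots<\sigma_n=1$, $h_1(0)=\log B$ and $h_0=v_0=0$. By summation by parts and (1), the sum equals
$$\log B-\frac12\int_0^{\sigma_i}v_1(\xi'(s))\xi''(s)\,ds-\frac12\sum_{k=1}^n\int_{\sigma_{k+i-1}}^{\sigma_{k+i}}v_{t_k}(\xi'(s))\xi''(s)\,ds.$$

Let $s\in(\sigma_{l-1},\sigma_l)$. Since $T_{t_l}(r)\ge r$ on $[0,\sigma_l]$, we have $\theta(s)\ge t_l$. For $t>t_{l-1}$, Lem. A.1 gives $T_t(\sigma_{l-1})<\sigma_{l-1}$, so $\theta(s)\le t_{l-1}$.

The time appearing in the integrand at $s$ is thus within $3/n$ of $\theta(s)$. By uniform continuity, the sum tends to
$$\log B-\frac12\int_0^1v_{\theta(s)}(\xi'(s))\xi''(s)\,ds.$$
This equals $\mathcal L^\star$, because $\int_0^1(1-s)\xi''(s)\,ds=\xi(1)$. $\square$

**Lemma A.5.** *Let $\xi(s)=\lambda s^p/p$.*

- *(i) If $T_t'(s)<1$ at every fixed point of every $T_t$, then $\Delta=0$. This holds whenever $\lambda<1$.*
- *(ii) If $T_t(r)\le r$ and $T_t(s)>s$ for some $t$ and $r<s$, then $\Delta>0$.*
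- *(iii) Let $\eta\in(0,1)$. If $T_t(r)\le r$, $\xi'(r)\le\eta\lambda$ and $v_t(\eta\lambda)\le\eta/p$ for some $t$ and $r$, then $\Delta\ge(1-3\eta\log(e/\eta))\,\xi(1)/2$.*

*Proof.* (i) Every zero of $T_t(s)-s$ has negative derivative, so there is exactly one, and the function is positive before it. In particular $T_1(s)\le s\le T_0(s)$. Each $s$ is therefore the fixed point of some $T_t$. Then $\theta(s)=t$, and the integrand of $\Delta$ vanishes at $s$.

At a fixed point, (2) gives $T_t'(s)\le\lambda(p-1)s^{p-2}(1-s)\le\lambda$. This proves the second statement.

(ii) By Lem. A.1, $T_t(r)\le r$ implies $\theta\le t$ on $[r,1]$. So $T_{\theta(s')}(s')\ge T_t(s')>s'$ for all $s'$ near $s$.

(iii) Substituting $u=s^{p-1}$ gives
$$\xi(1)/2-\Delta=\frac\lambda2\int_0^1v_{\theta(s)}(\lambda u)\,du.$$
For $u\ge\eta$ we have $\theta(s)\le t$, so the integrand is at most $\eta/p$. For $u<\eta$ it is at most $1-s\le(2/p)\log(1/u)$. The integral is therefore at most $(\eta+2\eta\log(e/\eta))/p$. $\square$

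**Lemma A.6.** *The processes listed in Sec. 3.1 satisfy (F1) and (F2).*

*Proof.* Use the natural time $\tau\in[0,\infty]$, with an independent stationary draw at $\tau=\infty$. The error is nondecreasing, has limits $0$ and $1$, and is real-analytic on $(0,\infty)$. It is therefore continuous and strictly increasing. For the hybrid process, apply this to each stage. This proves (F1).

Now fix a compact interval of $\tau$ in $(0,\infty)$ and consider the reversed process given $X=b$. For the finite-state processes its jump rates are bounded. Over a duration $\delta$ it stays put with probability $1-O(\delta)$, so $\mathrm{Hel}^2=O(\delta)$.

For the Gaussian and simplicial processes, the reversed drifts for $b$ and $b'$ differ by the diffusion matrix applied to the gradient of the log-likelihood ratio. This gradient is bounded. In the Gaussian case it is constant in space, and in the simplicial case $L$ is smooth and positive on $[0,1]$. Girsanov's theorem gives $\mathrm{Hel}^2\le\mathrm{KL}=O(\delta)$.

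In all cases, (F2) holds with $\rho$ a constant multiple of $\tau$. $\square$
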